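# Gaussian calibration of genetic values and nonlinear genetic relatedness in hypercontractive models of dimension up to $n^{2-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the genetic values of two traits when there are too few individuals to predict them. The genotype distribution is known and the traits have bounded fourth moments. Genetic values are defined by projection on a $D$-dimensional feature space, directly or through a known link function. We assume only that the space is hypercontractive: its $L_q$ and $L_2$ norms are equivalent for every finite $q$. Let $n$ be the smaller cohort size and suppose that $D\le n^{2-\varepsilon}$.

We prove that, under every prior and for most sample sizes up to $n$, the posterior law of a new individual's genetic values is asymptotically Gaussian. We deduce a prior-free estimator that assigns a bivariate normal law to each genotype and is calibrated uniformly over bounded effect vectors. It consistently estimates the joint law of the two genetic values and yields a consistent test of their independence, even without sample overlap. For the identity, logit and probit links, the joint law cannot be estimated consistently in any such space when $D/n^2\to\infty$. The results are information-theoretic and give neither a rate nor an efficient algorithm.

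*Keywords:* Calibration; Genetic relatedness; Hypercontractivity; Nonlinear dependence; Posterior normality.

## 1 Introduction

Genetic relatedness describes how far the heritable parts of two traits vary together. For traits $Y,Z$ and a genotype $X$, the genetic values are $m(X)=E(Y\mid X)$ and $h(X)=E(Z\mid X)$. Their relatedness is usually summarized by $\mathrm{cov}\{m(X),h(X)\}$ or by the corresponding correlation.

Guo et al. (2019) studied genetic relatedness in sparse linear models, and Wang et al. (2021) allowed misspecified working models. Guo et al. (2023) combined influence functions with machine learning, for continuous and discrete traits. They closed by asking how to treat genetic values that are uncorrelated but dependent. That question concerns the joint law of $m(X)$ and $h(X)$.

Such methods rest on accurate prediction. With $D$ features and dense effects, consistent prediction needs $D=o(n)$, and the rate condition of Guo et al. (2023) needs $D=o(n^{1/2})$. Higher-order bias correction for general smooth functionals also stops at $D=o(n)$ (Koltchinskii and Zhilova, 2021). Genetic studies often have $D\gg n$, especially when interactions are included.

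Some summaries remain estimable in that regime. If the design covariance is known, explained variance can be estimated when $D=o(n^2)$ (Dicker, 2014; Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Moment methods also cover generalized linear models with Gaussian designs (Kong and Valiant, 2018; Chen et al., 2024). For general features, however, second moments do not determine the joint law. Even all moments together need not determine its limit, as the cube of a normal variable shows (Berg, 1988).

We show that, for a known genotype distribution and any hypercontractive feature space with $D\le n^{2-\varepsilon}$, whatever cannot be predicted is Gaussian. There are four contributions.

1. Under every prior and for most sample sizes, the posterior genetic values of new individuals are asymptotically Gaussian and independent across individuals (Theorem 2.1).
2. A single estimator gives calibrated Gaussian laws for individual genetic values, uniformly over fixed architectures. Its center is asymptotically as accurate as any predictor supplied in advance (Theorem 2.2).
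3. The joint law, and hence nonlinear relatedness, can be estimated consistently. The exponent 2 is optimal in every such space (Theorems 3.1 and 3.2).
4. These conclusions also hold on the logit and liability scales (Theorem 4.1).

The closest result to Theorem 2.1 that we know is due to Reeves and Pfister (2019). They prove asymptotic normality of a new measurement in a linear model with Gaussian design, known Gaussian noise, independent coefficients and $n\asymp D$. Normality there comes from the design, as in Diaconis and Freedman (1984). That mechanism is unavailable here, because interaction features have strongly non-Gaussian projections. De and Servedio (2014) and Herry et al. (2024) decompose a given polynomial of independent variables into nearly Gaussian pieces. We use neither polynomial structure nor independence of variants.

Sections 2–4 give the results, and Section 5 discusses their limits. Proofs are in the Appendix.

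## 2 Estimation for genetic values

The genotype $X$ takes values in a finite set and has a known distribution $P_X$. Let $V\subset L_2(P_X)$ be a known space with orthonormal basis $\psi=(\psi_1,\dots,\psi_D)^\top$, and write $f_\theta=\theta^\top\psi$.

From now on, $m$ and $h$ are the projections of $E(Y\mid X)$ and $E(Z\mid X)$ on $V$, and $g=(m,h)$. They are the usual genetic values when $V$ contains the two regression functions, but we do not assume this.

Two random samples, of sizes $N_y$ and $N_z$, record $(X,Y)$ and $(X,Z)$. Their overlap is known and arbitrary. Put $n=\min(N_y,N_z)$ and form $n$ independent *records*. Each record consists of one individual from the overlap, or of one individual from each cohort. The objects $P_X$, $V$ and $D$ may change with $n$, while the constants below are fixed.

**Condition 2.1.** For every $q\ge2$ there is $K_q<\infty$ such that $\|f\|_q\le K_q\|f\|_2$ for all $f\in V$.

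**Condition 2.2.** $\|Y\|_4\le B$ and $\|Z\|_4\le B$, where $B\ge 2$.

**Condition 2.3.** $n\to\infty$ and $D\le n^{2-\varepsilon}$ for some $\varepsilon\in(0,1)$.

Let $\mathcal P$ be the set of laws of $(X,Y,Z)$ that have marginal $P_X$ and satisfy Condition 2.2. The environmental noise is unknown, and may be heteroscedastic and correlated between traits. Condition 2.1 is familiar from the theory of kernel and random feature methods (Mei et al., 2022). We do not restrict the growth of $K_q$ in $q$.

**Example 2.1.** Let $X\in\{0,1,2\}^p$ be a Markov chain along the genome, with all initial and transition probabilities at least $\kappa>0$. For fixed $k$, the span of all functions of at most $k$ loci satisfies Condition 2.1, as we check in the Appendix. So does every subspace, such as a chosen list of pathway scores and interactions. Only the dimension of that subspace enters Condition 2.3, however large $p$ is.

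Place any prior on $\mathcal P$. Given the first $t$ records, let $a_t(x)$ and $\sigma_t(x)^2$ be the posterior mean and covariance matrix of $g(x)$, with $\sigma_t(x)$ the symmetric square root. Put $\gamma_t(x)=N\{a_t(x),\sigma_t(x)^2\}$, and let $\nu_t(x,x')$ be the posterior law of $\{g(x),g(x')\}$. Let $X,X'$ be independent new genotypes, and write $W_q$ for the Wasserstein distance.

**Theorem 2.1.** *Under Conditions 2.1–2.3, for every sequence of priors,*
$$
\frac1n\sum_{t=1}^n E\,W_2^2\{\nu_t(X,X'),\ \gamma_t(X)\otimes\gamma_t(X')\}\to0 .
\tag{2.1}
$$
*The expectation is over the prior, the data and $X,X'$.*

**Remark 2.1.** No posterior contraction is involved. When $D\gg n$, the posterior variance can remain of order one. The prior may be discrete or singular, with any dependence among effects.

We now remove the prior. Let $T$ be a known function of the genotype, of fixed dimension, with $\|T\|_4\le B$. It may contain subgroup indicators, or a machine learning predictor of $g$ trained on other data. For functions $a$ and $\sigma$ with values in $\mathbb R^2$ and $\mathbb R^{2\times2}$, put $U=(T,a,\sigma)$ and
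$$
\mathrm{Cal}(a,\sigma;g)=W_2\Big[\mathcal L\{U(X),\,g(X)\},\ \mathcal L\{U(X),\,a(X)+\sigma(X)\zeta\}\Big].
$$
In these two laws, only $X\sim P_X$ and an independent $\zeta\sim N(0,I_2)$ are random. A small value means that, among individuals with similar $U$, the true genetic values follow the reported normal law.

**Theorem 2.2.** *Under Conditions 2.1–2.3, there is a randomized estimator $(\hat a,\hat\sigma)$, with $\|\hat a\|_4+\|\hat\sigma\|_4$ bounded by a constant, such that*
$$
\sup_{P\in\mathcal P}E_P\,\mathrm{Cal}(\hat a,\hat\sigma;g)\to0 .
$$
*It has the following properties, uniformly over $\mathcal P$.*

*(a) If $T$ takes values in $\mathbb R^2$, then*
$$
\|g-\hat a\|_2^2=\|\hat\sigma\|_2^2+o_p(1)=\|g-T\|_2^2-\|\hat a-T\|_2^2+o_p(1).
$$

*(b) Let $\hat s(x)$ be the length of the first row of $\hat\sigma(x)$, and fix $\delta>0$. The intervals $\hat a_1(x)\pm\{z_{\alpha/2}\hat s(x)+\delta\}$ contain $m(x)$ on a set of $P_X$-probability at least $1-\alpha-o_p(1)$. With $-\delta$ in place of $\delta$, that probability is at most $1-\alpha+o_p(1)$. The same holds for $h$.*

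**Remark 2.2.** Part (b) is average coverage in the sense of Wahba (1983). The intervals for individual genetic values of Ding et al. (2022) rely on a specified prior. The robust intervals of Armstrong et al. (2022) avoid such an assumption by enlarging the critical value. In the present setting, the normal critical value is asymptotically correct for every architecture.

## 3 Estimation for nonlinear genetic relatedness

Let $\mu$ be the law of $g(X)$, with marginals $\mu_m$ and $\mu_h$. The quantity
$$
\mathrm{dep}(\mu)=W_2(\mu,\mu_m\otimes\mu_h)
$$
vanishes exactly when the genetic values are independent. We estimate $\mu$ by
$$
\hat\mu=\int N\{\hat a(x),\hat\sigma(x)\hat\sigma(x)^\top\}\,dP_X(x).
$$

**Theorem 3.1.** *Under Conditions 2.1–2.3, $\sup_{P\in\mathcal P}E_PW_2(\hat\mu,\mu)\to0$. Every $W_2$-continuous functional of $\mu$, including genetic covariance, distance covariance and $\mathrm{dep}(\mu)$, is therefore estimated uniformly consistently.*

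*For fixed $\delta>0$, the test that rejects when $\mathrm{dep}(\hat\mu)\ge\delta/2$ has size tending to zero under independence. Its power tends to one uniformly over $\mathrm{dep}(\mu)\ge\delta$.*

Thus, asymptotically, all nonlinear relatedness is carried by a predictor and a genotype-specific covariance matrix, and both can be learned. The next theorem shows that the exponent in Condition 2.3 is optimal.

**Theorem 3.2.** *Let $V$ satisfy Condition 2.1.*

*(a) If $D/n^2\to\infty$, then $\liminf\inf_{\tilde\mu}\sup_{P\in\mathcal P}E_PW_2(\tilde\mu,\mu)>0$.*

*(b) If $D/(N_y+N_z)^2\to\infty$, then there is $\delta>0$ such that, for every test of independence against $\mathrm{dep}(\mu)\ge\delta$, the two worst-case error probabilities sum to at least $1-o(1)$.*

**Remark 3.1.** Condition 2.1 cannot be dropped, by a standard moment-matching argument (see Tian et al., 2017). Let $X$ be uniform on $D$ points, let $V$ contain all functions, and let $Y$ be binary. Draw the values $m(x)$ independently from one of two distinct laws on $[0,1]$ that share their first $L$ moments. If $N_y\le D^{1-\varepsilon}$ and $L>1/\varepsilon$, then with probability tending to one no point is sampled more than $L$ times. On that event the two distributions of the data coincide. Hence $\mu$ cannot be estimated even from $D^{1-\varepsilon}$ individuals.

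## 4 Generalized genetic values and generalized genetic relatedness

For discrete traits, Guo et al. (2023) define relatedness after applying link functions. Let $\Lambda_1,\Lambda_2$ be fixed, known inverse links.

**Condition 4.1.** Each $\Lambda_i$ is continuously differentiable, with $0<\Lambda_i'\le1$.

**Condition 4.2.** There are $m,h\in V$ with $\|m\|_2,\|h\|_2\le B$ such that
$$
E[\psi(X)\{Y-\Lambda_1(m(X))\}]=0,\qquad E[\psi(X)\{Z-\Lambda_2(h(X))\}]=0 .
$$

The solutions are unique because the links are strictly increasing. In a correctly specified logistic or probit model, they are the genetic values on the log-odds or liability scale. Correct specification is not required.

**Theorem 4.1.** *Assume Condition 4.1. Restrict $\mathcal P$ to the laws that satisfy Condition 4.2, and let $g=(m,h)$ be as defined there. Then Theorems 2.1, 2.2 and 3.1 hold as stated. Theorem 3.2 holds when each link is the identity, logit or probit.*

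In particular, generalized genetic covariance can be estimated consistently when $D\le n^{2-\varepsilon}$, without sparsity or a Gaussian design. The difficulty is that the data give an unbiased estimate of $E\{Y\psi(X)\}$, while the coefficients of $m$ depend on this vector nonlinearly. We show that, under any prior, the dependence is asymptotically affine, with coefficients that can be learned.

## 5 Conclusions and discussions

In a hypercontractive model with known genotype distribution, the joint law of genetic values has the same sample size exponent as their covariance. At that exponent, the unpredicted part of a genetic value can be treated as Gaussian without any distributional assumption on the effects.

The results have three limits. First, the estimator comes from a minimax theorem and the proof uses compactness. We have no rate or practical algorithm, and so report no numerical study. Second, the range between $D\le n^{2-\varepsilon}$ and $D\gg n^2$ is not covered. Third, $P_X$ is known. Some knowledge of it is necessary, since with an unknown design covariance even explained variance requires $D^{1-o(1)}$ observations (Kong and Valiant, 2018).

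## Appendix

*Notation.* We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. Constants $C,c>0$ may depend on any fixed quantity, but not on $n$. We append hypothetical independent records after the $n$th one. These are used only in the analysis.

We use the following consequence of compactness.

**(★)** Let $\Psi,\Phi_1,\Phi_2,\dots$ be continuous functions on a compact space, with $\Psi=0$ wherever all $\Phi_i$ vanish. For each $\delta>0$ there are $i_0$ and $\eta>0$ such that $\max_{i\le i_0}|\Phi_i|<\eta$ implies $|\Psi|<\delta$.

Let $\Theta=(\theta_1,\dots,\theta_d)\in\mathbb R^{dD}$ be random, with $d$ fixed and $|\Theta|\le C$. Let $\mathcal F_0\subset\mathcal H$ be $\sigma$-fields such that $\Theta$ is $\mathcal H$-measurable. Let $O_1,O_2,\dots$ be conditionally independent given $\mathcal H$, and put $\mathcal F_t=\mathcal F_0\vee\sigma(O_1,\dots,O_t)$. We call $\Theta$ *observable* if there are $\mathcal F_0\vee\sigma(O_i)$-measurable vectors $\xi_i$ with
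$$
E(\xi_i\mid\mathcal H)=\Theta,\qquad \mathrm{cov}(\xi_i\mid\mathcal H)\preceq CI .
$$

**Lemma A.1.** *Assume Conditions 2.1 and 2.3, and let $\Theta$ be observable. Define $\nu_t$ and $\gamma_t$ from $g=(f_{\theta_1},\dots,f_{\theta_d})$ and $\mathcal F_t$. Then (2.1) holds with $W_4^4$ in place of $W_2^2$.*

Three known ideas enter the proof. Conditioning at a random time comes from the pinning lemma (Montanari, 2008; see also Eldan, 2020). Iterating a variance bound over derivatives appears in Adamczak and Wolff (2015). Deducing normality from high cumulants alone is the method of Janson (1988).

*Proof.* Put $\mathbf X=(X,X')$, $G=\{g(X),g(X')\}$ and $b=\lfloor n/\log n\rfloor$. Let $t$ be uniform on $\{1,\dots,n\}$ and independent of everything else. All conditioning includes $t$. Write $\mathcal G_l=\mathcal F_{t+lb}$. By Condition 2.1, every moment of $G$ is bounded.

*Step 1: posterior moments are stable.* Let $M$ be square integrable and measurable with respect to $\mathcal H\vee\sigma(\mathbf X)$. Then
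$$
E\big|E(M\mid\mathcal G_l,\mathbf X)-E(M\mid\mathcal G_0,\mathbf X)\big|^2\le\frac{lb}{n}E|M|^2 .
\tag{A1}
$$
Indeed, martingale increments are orthogonal, and each is counted for at most $lb$ values of $t$. If $M$ is a fixed polynomial in $G$ and $l$ is fixed, the difference in (A1) tends to zero in $L_2$. By interpolation, it does so in every $L_q$.

*Step 2: high cumulants vanish.* Fix $v\in\mathbb R^{2d}$ and an integer $j>2/\varepsilon$. Write $F=v^\top G=\langle\Theta,\phi(\mathbf X)\rangle$, where $\phi$ is a nonrandom function satisfying $\|\langle z,\phi\rangle\|_q\le CK_q|z|$. Let $\kappa_j(\mathbf x)$ be the $j$th cumulant of $\langle\Theta,\phi(\mathbf x)\rangle$ given $\mathcal G_0$, and let $w(\mathbf x)$ be its sign.

For each $\mathbf x$, define monic polynomials $p_l(y)=p_l(y;\mathbf x)$ by
$$
p_0=1,\qquad p_l'=l\,p_{l-1},\qquad E\{p_l(\langle\Theta,\phi(\mathbf x)\rangle)\mid\mathcal G_l\}=0 .
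$$
Each constant of integration is thus fixed by a later posterior, and the coefficients of $p_l$ are $\mathcal G_l$-measurable. For $0\le l<j$, define the tensor
$$
A_l(\vartheta)=\int w\;p_l(\langle\vartheta,\phi\rangle)\;\phi^{\otimes(j-l)}\,dP_X^{\otimes2}.
$$
We claim that
$$
E|A_l(\Theta)|^2\le CD^{j/2}b^{-l}.
\tag{A2}
$$
For $l=0$, let $\phi'$ be an independent copy of $\phi(\mathbf X)$. The moment bound on $\phi$ and Minkowski's inequality give
$$
|A_0|^2\le E|\langle\phi,\phi'\rangle|^j\le CE|\phi'|^j\le CD^{j/2}.
$$

Let $l\ge1$. Take $l$ disjoint groups of size $\lfloor b/l\rfloor$ among the observations added between $\mathcal G_{l-1}$ and $\mathcal G_l$. Write the group averages of the $\xi_i$ as $\Theta+\eta_1,\dots,\Theta+\eta_l$.

There is a unique symmetric multi-affine function of $l$ arguments that agrees with $A_l$ on the diagonal. Let $\hat A$ be its value at the group averages. This value is $\mathcal G_l$-measurable. Since $p_l(y+e)=\sum_i\binom li p_{l-i}(y)e^i$,
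$$
\hat A-A_l(\Theta)=\sum_{\emptyset\ne S\subset\{1,\dots,l\}}A_{l-|S|}(\Theta)\Big[\bigotimes_{i\in S}\eta_i\Big],
$$
where the brackets denote contraction.

Condition on $\mathcal H\vee\mathcal G_{l-1}$. The tensors $A_{l-|S|}(\Theta)$ are then fixed. The $\eta_i$ are independent and centered, with covariances at most $(C/b)I$. Also $E\{A_l(\Theta)\mid\mathcal G_l\}=0$ by construction, so $A_l(\Theta)$ is orthogonal to $\hat A$. Therefore
$$
E|A_l(\Theta)|^2\le E|\hat A-A_l(\Theta)|^2\le C\sum_{i=1}^l b^{-i}E|A_{l-i}(\Theta)|^2 ,
$$
and (A2) follows by induction.

Taking $l=j-1$ gives
$$
\big|E\{w(\mathbf X)F\,p_{j-1}(F)\}\big|^2=\big|E\langle\Theta,A_{j-1}(\Theta)\rangle\big|^2\le Cn^{1-j\varepsilon/2}(\log n)^{j-1}\to0 .
$$
The coefficients of $p_{j-1}$ are fixed polynomials in the moments $E(F^i\mid\mathcal G_l,\mathbf X)$. By Step 1, replacing every $\mathcal G_l$ by $\mathcal G_0$ changes the expectation above by $o(1)$.

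This replacement produces the Appell polynomials $p_l^0$ of the conditional law of $F$, whose generating function is
$$
\sum_l p_l^0(y)\frac{s^l}{l!}=\frac{e^{sy}}{E(e^{sF}\mid\mathcal G_0,\mathbf X)} .
$$
Setting $y=F$, multiplying by $F$ and taking conditional expectations gives the derivative of the cumulant generating function. Hence $E\{Fp^0_{j-1}(F)\mid\mathcal G_0,\mathbf X\}=\kappa_j(\mathbf X)$, and we conclude that $E|\kappa_j(\mathbf X)|\to0$.

*Step 3: different individuals are uncorrelated.* Let $\Sigma=\mathrm{cov}(\Theta\mid\mathcal G_0)$, and let $z$ be a measurably chosen leading unit eigenvector. The next $b$ observations estimate $\langle z,\Theta\rangle$ with mean squared error at most $C/b$. Together with (A1), this gives $E\|\Sigma\|_{\rm op}\le C/b+Cb/n\to0$.

Since $\mathrm{tr}\,\Sigma\le C$, it follows that $E|\Sigma|^2\to0$. By orthonormality of $\psi$, $E|\Sigma|^2$ is the mean squared norm of the posterior cross-covariance of $g(X)$ and $g(X')$.

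*Step 4: conclusion.* With probability arbitrarily close to one, $\nu_t(\mathbf X)$ lies in a fixed set of the form
$$
\mathcal K=\Big\{\nu:\int|y|^q\,d\nu\le C_q\ \text{for all }q\in\mathbb N\Big\}.
$$
This set is weakly compact, and all moments and $W_4$ are continuous on it.

Suppose that $\nu\in\mathcal K$, and that for every rational $v$ all cumulants of $v^\top y$ of order above $2/\varepsilon$ vanish. The moment series of $v^\top y$ is then that of the exponential of a polynomial. This function is entire, so it is the moment generating function. By the theorem of Marcinkiewicz (1939), such a polynomial has degree at most two. Thus $\nu$ is Gaussian. If its cross-covariance also vanishes, it is the product of its two Gaussian marginals.

Steps 2 and 3 and (★) now show that $W_4\{\nu_t(\mathbf X),\gamma_t(X)\otimes\gamma_t(X')\}\to0$ in probability. Bounded eighth moments give convergence of the fourth power in mean. ∎

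*Proof of Theorem 2.1.* Take $\mathcal H=\sigma(P)$, let $\mathcal F_0$ be trivial, and let $\Theta$ be the coefficient vector of $g$. Let $\xi_i$ consist of the two vectors $Y\psi(X)$ and $Z\psi(X)$ from record $i$. Their conditional mean is $\Theta$. Moreover $E_P\{Y^2f_z(X)^2\}\le B^2K_4^2|z|^2$, and likewise for $Z$. So $\Theta$ is observable, and Lemma A.1 applies. ∎

*Proof of Theorem 2.2.* Round each trait value at random to a neighboring integer, without bias. This leaves $g$ unchanged and increases the fourth-moment norm by at most one. We may therefore assume that the sample space is countable.

Fix any sequence of priors, and use the rule $(a_t,\sigma_t)$ with $t$ uniform. By Jensen's inequality, $\|a_t\|_4+\|\sigma_t\|_4\le C_0$ for a constant $C_0$. For a bounded Lipschitz function $\varphi$, put
$$
\bar\varphi(x,y)=\varphi\{U(x),y\}-E_\zeta\,\varphi\{U(x),a_t(x)+\sigma_t(x)\zeta\}.
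$$
The function $\bar\varphi(x,y)\bar\varphi(x',y')$ is Lipschitz in $(y,y')$ and has mean zero under $\gamma_t(x)\otimes\gamma_t(x')$. By (2.1),
$$
E\Big[\int\bar\varphi\{x,g(x)\}\,dP_X(x)\Big]^2=E\big[\bar\varphi\{X,g(X)\}\,\bar\varphi\{X',g(X')\}\big]\to0 .
$$
The two laws in the definition of Cal have bounded fourth moments, so they lie in a fixed $W_2$-compact set. Apply (★) to the pair of laws, with a countable separating family of functions $\varphi$. This gives $E\,\mathrm{Cal}(a_t,\sigma_t;g)\to0$. Since the priors were arbitrary, the supremum of the Bayes risks tends to zero.

For fixed $n$, the actions with $\|a\|_4+\|\sigma\|_4\le C_0$ form a compact set, on which the loss is bounded and continuous. The randomized rules form a compact convex set in the product weak topology. The risk is affine and continuous in the rule, and affine in a finitely supported prior. By the minimax theorem of Fan (1953), the minimax risk is attained and equals the supremum of the Bayes risks. This proves the first assertion.

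For (a), the $L_2$ norm of a Lipschitz function of $(U,g)$ changes by at most $C\,\mathrm{Cal}$ when $g$ is replaced by $\hat a+\hat\sigma\zeta$. Apply this to $g-\hat a$ and $g-T$.

For (b), use an optimal coupling. Except on an event of probability $C\,\mathrm{Cal}^2/\delta^2$, the variable $|m-\hat a_1|-z_{\alpha/2}\hat s$ differs by less than $\delta$ from a variable distributed as $\hat s(|\zeta_1|-z_{\alpha/2})$. The latter is nonpositive with probability at least $1-\alpha$, and negative with probability at most $1-\alpha$. ∎

*Proof of Theorem 3.1.* Taking marginals gives $W_2(\hat\mu,\mu)\le\mathrm{Cal}$. Both laws lie in a fixed $W_2$-compact set, on which continuous functionals are uniformly continuous. Finally, $|\mathrm{dep}(\hat\mu)-\mathrm{dep}(\mu)|\le2W_2(\hat\mu,\mu)$. ∎

*Proof of Theorem 3.2.* We use the usual Gaussian mixture method and treat the three links together. Assume that $N_y=n$. Let $\iota=0$ in part (a) and $\iota=1$ in part (b).

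Under the alternative, draw $\theta\sim N(0,\tau^2I/D)$ for a small constant $\tau>0$, and set $m=f_\theta$ and $h=\iota f_\theta$. Each latent measurement is the genetic value plus independent noise $se$, where $e\sim N(0,1)$. For the identity and probit links, $s=1$. For the logit link, $s$ is twice an independent Kolmogorov variable. Then $se$ is logistic (Andrews and Mallows, 1974) and $Es^{-2}<\infty$. We observe the latent value for the identity link, and the indicator that it is positive otherwise.

Under the null, replace $f_\theta(X)$ by a variable with law $N\{0,\tau^2|\psi(X)|^2/D\}$, drawn independently for each individual. By symmetry, $m=h=0$. For small $\tau$ the null belongs to $\mathcal P$, and so does every alternative with $|\theta|\le2\tau$.

Given the genotypes and scales, both latent vectors are centered Gaussian. Their covariance matrices $\Sigma_0,\Sigma_1$ dominate $\mathrm{diag}(s_i^2)$. The nonzero entries of $\Delta=\Sigma_1-\Sigma_0$ equal $\tau^2\psi(X_i)^\top\psi(X_{i'})/D$. They occur only for distinct individuals, among the $N_y+\iota N_z$ measurements that carry signal. The symmetrized Kullback–Leibler divergence is
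$$
\tfrac12\mathrm{tr}(\Sigma_0^{-1}\Delta\Sigma_1^{-1}\Delta)\le\tfrac12\sum_{i,i'}\frac{\Delta_{ii'}^2}{s_i^2s_{i'}^2}.
$$
Since $E\{\psi(X)^\top\psi(X')\}^2=D$, its expectation is at most $C(N_y+\iota N_z)^2/D\to0$. The two data distributions therefore merge in total variation.

Under the null, $\mu$ is the point mass at zero. Under the alternative, $|\theta|\to\tau$ and $\int f_\theta\,dP_X\to0$ in probability, so restricting to $|\theta|\le2\tau$ has a negligible effect. The distance from $\mu$ to the point mass is at least $|\theta|$, which proves (a). If $\iota=1$, then $\mu$ is supported on the diagonal, and so $\mathrm{dep}(\mu)^2\ge\mathrm{var}\{f_\theta(X)\}\to\tau^2$. This proves (b). ∎

For Theorem 4.1 we need one more lemma. Let $\Lambda$ satisfy Condition 4.1, and put $\mathcal M(\theta)=\int\psi\,\Lambda(f_\theta)\,dP_X$.

**Lemma A.2.** *Assume Conditions 2.1 and 2.3, and let $\theta\in\mathbb R^D$ be observable. There are an $\mathcal F_n$-measurable vector $u_0$ and matrix $H$, with $|u_0|\le C$ and $\|H\|_{\rm op}\le1$, such that*
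$$
E|\mathcal M(\theta)-u_0-H\theta|^2\to0 .
$$

*Proof.* Keep $b=\lfloor n/\log n\rfloor$. By Lemma A.1 and (A1), we can choose a nonrandom $t\le n$ at which the $W_4^4$ error tends to zero in mean and
$$
E|E(\bar\theta\mid\mathcal F_{t+b})|^2\to0,\qquad\text{where }\bar\theta=\theta-E(\theta\mid\mathcal F_t).
\tag{A3}
$$
Let $a(x)$ and $s(x)^2$ be the mean and variance of $f_\theta(x)$ given $\mathcal F_t$. With $\zeta\sim N(0,1)$, define
$$
c_0=E_\zeta\Lambda(a+s\zeta),\qquad c_1=E_\zeta\Lambda'(a+s\zeta),\qquad R(x,y)=\Lambda(y)-c_0(x)-c_1(x)\{y-a(x)\}.
$$
The function $R$ is 1-Lipschitz in $y$. By Gaussian integration by parts, $R\{x,a(x)+s(x)\zeta\}$ is orthogonal to $1$ and to $\zeta$.

We have $\mathcal M(\theta)=u_0+H\theta+u$, where
$$
u_0=\int\psi\,(c_0-c_1a)\,dP_X,\qquad H=\int c_1\psi\psi^\top dP_X,\qquad u=\int\psi\,R(\cdot,f_\theta)\,dP_X .
$$
Bessel's inequality gives $|u_0|+|u|\le C$, and $0\preceq H\preceq I$. It remains to prove that
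$$
E|u|^2=E\big[f_u(X)\,R\{X,f_\theta(X)\}\big]\to0 .
\tag{A4}
$$

*Step 1: auxiliary observations.* Put $n'=\lceil n^{1-\varepsilon/4}\rceil$, so that $D\le(n')^{2-\varepsilon/2}$ and $n'=o(b)$. For the analysis only, draw independent observations from $N\{(\theta,u),I\}$, conditionally on $\mathcal H'=\mathcal H\vee\mathcal F_t$. These make $(\theta,u)$ observable, with initial $\sigma$-field $\mathcal F_t$.

By Lemma A.1, there is an initial segment $\Omega$ of at most $n'$ such observations with the following property. Given $\mathcal F'=\mathcal F_t\vee\sigma(\Omega)$ and $X$, the pair $\{f_\theta(X),f_u(X)\}$ is asymptotically Gaussian in mean $W_4^4$. Let $a'$ and $s'^2$ be the conditional mean and variance of its first coordinate. We show that they are close to $a$ and $s^2$.

*Step 2: the mean is unchanged.* We use a PAC-Bayesian argument with truncation, as in Catoni and Giulini (2017). Write $E(\bar\theta\mid\mathcal F')=z(\Omega)$, where the function $z$ is $\mathcal F_t$-measurable and $|z|\le C$. Let $\pi_1$ be the law of $\Omega$ given $\mathcal H'$, and let $\pi$ be the standard Gaussian law on the same space. Then $\mathrm{KL}(\pi_1\|\pi)\le Cn'$.

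Put $\lambda=(n'/b)^{1/2}$, $\chi(y)=\min(y,1)$ and
$$
\ell(\omega)=\sum_{i=t+1}^{t+b}\chi\big\{\lambda\langle z(\omega),\,\xi_i-E(\theta\mid\mathcal F_t)\rangle\big\}.
$$
We have $\chi(y)\ge y-y^2$ and $e^{\chi(y)}\le1+y+y^2$. Hence, for each $\omega$,
$$
E(\ell\mid\mathcal H')\ge b\lambda\langle z,\bar\theta\rangle-Cb\lambda^2,\qquad
E(e^{\ell}\mid\mathcal H')\le\exp\{b\lambda\langle z,\bar\theta\rangle+Cb\lambda^2\}.
$$
Let $d\hat\pi\propto e^\ell d\pi$ and $\hat z=\int z\,d\hat\pi$. The vector $\hat z$ is bounded and $\mathcal F_{t+b}$-measurable. Two applications of the Gibbs variational formula give
$$
\int\ell\,d\pi_1-\mathrm{KL}(\pi_1\|\pi)\le\int\ell\,d\hat\pi-\mathrm{KL}(\hat\pi\|\pi)
\le b\lambda\langle\hat z,\bar\theta\rangle+\log\int e^{\ell-b\lambda\langle z,\bar\theta\rangle}d\pi .
$$
Take expectations, apply Jensen's inequality to the last term, and use $E\langle z(\Omega),\bar\theta\rangle=E|z(\Omega)|^2$. With (A3), we obtain
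$$
E(a'-a)^2=E|z(\Omega)|^2\le E\langle\hat z,E(\bar\theta\mid\mathcal F_{t+b})\rangle+C\lambda\to0 .
$$
By interpolation, $a'-a\to0$ in $L_4$ as well.

*Step 3: the variance is unchanged.* Both posteriors are asymptotically Gaussian. Therefore $E(f_\theta-a)^4=3Es^4+o(1)$ and $E(f_\theta-a')^4=3Es'^4+o(1)$. By Step 2, $Es'^4-Es^4\to0$. The conditional variance formula now gives
$$
E(s'^2-s^2)^2=Es'^4-Es^4+2E\{s^2(a'-a)^2\}\to0 .
$$

*Step 4: conclusion.* By Step 1, we may replace $(f_\theta,f_u)$ in (A4) by its conditional Gaussian approximation, at a cost of $o(1)$. That approximation has the form $(a'+s'\zeta,\ e_0+e_1\zeta+e_2\zeta')$. Here $\zeta,\zeta'$ are independent standard normal variables, and the coefficients depend on $\mathcal F'$ and $X$.

By Steps 2 and 3, we may further replace the first coordinate by $a+s\zeta$. The resulting expectation is zero, by the orthogonality property of $R$. ∎

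*Proof of Theorem 4.1.* Consider one trait. Write $m=f_{\theta^*}$ and $\beta=E_P\{Y\psi(X)\}=\mathcal M(\theta^*)$. For $|\theta|\le2B$, a unit vector $z$ and $y_0=4BK_4^2$, the Cauchy–Schwarz and Markov inequalities give
$$
\int f_z^2\Lambda'(f_\theta)\,dP_X\ge\min_{|y|\le y_0}\Lambda'(y)\,\Big(1-\frac{2BK_4^2}{y_0}\Big)\ge c .
$$
So the Jacobian of $\mathcal M$ lies between $cI$ and $I$ on this ball. The iteration
$$
\theta^{(0)}=0,\qquad \theta^{(i+1)}=\theta^{(i)}+\beta-\mathcal M(\theta^{(i)})
$$
therefore stays in the ball and satisfies $|\theta^{(i)}-\theta^*|\le B(1-c)^i$.

Fix a sequence of priors and an integer $L$. Divide the first records into blocks of size $\lfloor n/\log n\rfloor$. For large $n$, each block satisfies Condition 2.3 with $\varepsilon/2$. For $i\le L$, we construct
$$
\tilde\theta^{(i)}=v_i+J_i\beta\qquad\text{with}\qquad E|\tilde\theta^{(i)}-\theta^{(i)}|^2\to0,
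$$
where $v_i$ and $J_i$ depend only on the first $i$ blocks and $|v_i|+\|J_i\|_{\rm op}\le C$.

Start from $\tilde\theta^{(0)}=0$. The vector $\tilde\theta^{(i)}$ is observable from later records, through $v_i+J_iY\psi(X)$. Apply Lemma A.2 to it with the next block, and set
$$
\tilde\theta^{(i+1)}=\tilde\theta^{(i)}+\beta-u_0-H\tilde\theta^{(i)}.
$$
This has the required form. The required convergence follows because $\mathcal M$ is 1-Lipschitz.

Carry out the construction for both traits. It uses $o(n)$ records and yields a vector $\tilde\Theta$ that is observable from the later records. If $\Theta$ is the coefficient vector of $g$, then
$$
\limsup E|\tilde\Theta-\Theta|^2\le2B^2(1-c)^{2L}.
$$
Lemma A.1 gives (2.1) for $\tilde\Theta$, since the first $o(n)$ terms of the average are negligible.

Passing from $\tilde\Theta$ to $\Theta$ moves $\nu_t$ by at most $2E|\tilde\Theta-\Theta|^2$ in mean squared $W_2$ distance. The same bound holds for $\gamma_t(X)\otimes\gamma_t(X')$, because replacing two laws by Gaussians with the same means and covariances does not increase $W_2$ (Gelbrich, 1990). Letting $L\to\infty$ proves (2.1) for $g$.

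The proofs of Theorems 2.2 and 3.1 used only (2.1), the bound on $\|g\|_4$, and the invariance of $g$ under unbiased rounding. They therefore apply unchanged. The lower bounds for the three links were proved with Theorem 3.2. ∎
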